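# The Price of Performativity: When No Scoring Rule Keeps a Forecast Accurate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A published forecast can move the outcome it describes, and a forecaster paid by a scoring rule then gains by steering. With two outcomes, a suitable rule makes the resulting error arbitrarily small. With three or more, Oesterheld et al. (2023) showed that some error must remain, leaving its size undetermined. We determine it up to constant factors. Measure error by a non-degenerate family of bounded tests, and let $L$ bound the sensitivity of the outcome distribution to the forecast. The minimax error is then $\Theta(1/(LT_L))$, where $T_L$ is the first horizon at which the sequential Rademacher complexity of an associated online learning problem reaches $1/L$. For a family of events this is $\Theta(\min\{1,Ld\})$, where $d$ is the dual Littlestone dimension. In total variation on $n\ge3$ outcomes it is $\Theta(\min\{1,L\log n\})$. A strictly proper rule attains the rate, and the lower bound also covers improper payoffs and any deterministic correction of the report. The main tool is a converse to the perturbation lemma of Lovén et al. (2026).

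**Keywords:** performative prediction, proper scoring rules, Littlestone dimension, online learning, AI safety

## 1 Introduction

### 1.1 The General Problem

Take any forecaster whose report is published, acted upon, and later scored against what happened. A traffic model predicts which roads will jam, and drivers reroute. An economic model predicts inflation, and firms reprice. A language model predicts how a plan will fail, and its user revises the plan. A useful forecast must be right about the world that its own publication brings about.

The score rewards something different. A forecaster can earn more by nudging the world toward outcomes that score well, even at some cost in accuracy. We ask how much error the best possible payment scheme must tolerate.

### 1.2 The Answer, Informally

Three quantities compete. **Influence** is the rate $L$ at which the outcome distribution responds to the forecast. **Richness** is the complexity of the questions that the forecast must answer. **Accuracy** is measured by the largest error $\varepsilon$ on those questions after publication.

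The right measure of richness comes from online learning. Treat the outcomes as hypotheses and the questions as instances. Up to constants, error $\varepsilon$ is attainable exactly when an online learner can reach average regret $\varepsilon$ in $1/(L\varepsilon)$ rounds. Table 1 lists some consequences.

| Forecast | Error measure | Minimax error, up to constants |
|---|---|---|
| Distribution on $n\ge3$ outcomes | Total variation | $\min\{1,L\log n\}$ |
| Distribution on $n\ge3$ ordered outcomes | Kolmogorov distance | $\min\{1,L\log n\}$ |
| Distribution on $n\ge3$ outcomes | Largest single-outcome error | $L$ |
| $k\ge2$ yes/no questions | Largest marginal error | $\min\{1,Lk\}$ |
| Mean in a high-dimensional $\ell_r$ ball, $2\le r<\infty$ | $\ell_r$ distance | $L^{1/(r-1)}$ |
| Distribution on $[0,1]$ | Kolmogorov distance | $1$, for every $L>0$ |

*Table 1: Rates from Remark 12 and Corollaries 15 and 16.*

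### 1.3 Why It Is Fundamental

Lovén et al. (2026) study a proper score to which a report-dependent approval reward is added. Their perturbation lemma says that the optimal report moves by the slope of this stake divided by the curvature of the score.

Performativity has the same form. Let $S_p$ be the vector of scores for report $p$, and let $f(p)$ be the outcome distribution that $p$ induces. For any reference distribution $q$,

$$\langle S_p,f(p)\rangle=\underbrace{\langle S_p,q\rangle}_{\text{proper score}}+\underbrace{\langle S_p,f(p)-q\rangle}_{\text{stake}}.$$

Here the score itself pays the stake, so scaling up the score achieves nothing. An accurate rule must be strongly curved relative to its own slope. We show that this forces the level sets of its expected score to bend at a definite rate. The simplex has room for only so much bending, and online regret measures how much.

### 1.4 Contributions

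1. **A converse perturbation lemma.** Accuracy against all $L$-sensitive environments forces a curvature inequality on the mechanism. Neither properness nor differentiability is assumed (Lemmas 7 and 8).
2. **The minimax rate.** We prove matching upper and lower bounds for every non-degenerate test family (Theorem 14). For families of events, a Littlestone dimension governs the rate (Corollary 15).
3. **A comparison of standard rules.** In total variation, an explicit power score is optimal and the logarithmic score is nearly so. The Brier score already fails when $L$ is of order $1/n$ (Proposition 17).

**Scope.** One forecaster knows the environment and maximizes expected payoff. Its message determines the published forecast, and one outcome is observed. Section 4 explains why these restrictions matter.

### 1.5 Paper Organization

Section 2 reviews earlier work, and Section 3 proves the characterization. Section 4 describes ways around the lower bound, Section 5 compares standard rules, and Section 6 varies the notion of sensitivity. Sections 7 and 8 discuss the results and conclude.

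## 2 Background and Related Work

### 2.1 Proper Scoring Rules with a Stake

Proper rules correspond to convex expected-score functions, called generators (Savage, 1971; Gneiting and Raftery, 2007). Their incentives can fail when the report drives a decision (Othman and Sandholm, 2010), and randomizing the decision repairs them (Chen et al., 2014).

Lovén et al. (2026) quantify the distortion for a scalar confidence report and an approval gate. They also show that a shifted threshold can screen perfectly despite inflated reports; see also Lovén and Tarkoma (2026). This suggests that a principal might undo performative distortion by correcting the report before publishing it. Our lower bound therefore allows arbitrary deterministic corrections.

### 2.2 Performative Prediction

Self-consistent public forecasts exist by Brouwer's theorem (Grunberg and Modigliani, 1954). Perdomo et al. (2020) distinguish performatively stable predictions from performatively optimal ones, and bound the distance between them under strong convexity. Perdomo (2025) uses online learning to find valid forecasts through repeated deployment. Our question is whether a self-interested forecaster would choose such a forecast.

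The closest work is Oesterheld, Treutlein, Cooper and Hudson (2023), who measure both sensitivity and error in Euclidean distance. They bound the error by a slope-to-curvature ratio, which is $O(L)$ for the Brier score. They give exponential rules with arbitrarily small error for two outcomes, and prove that proper rules cannot achieve this for three. The idea of following a level set of the generator, used in Lemma 8, comes from that proof.

Their impossibility theorem is stated qualitatively. It does not give the optimal error, its growth with the outcome space, or a rule that attains it. To our knowledge these questions have remained open. Proposition 18 gives the rate in their Euclidean setting.

### 2.3 Online Learning and Convexity

Sequential Rademacher complexity determines minimax regret in online prediction with absolute loss, up to constants (Rakhlin et al., 2015). For binary classes it is governed by the dimension introduced by Littlestone (1988); see Ben-David et al. (2009) and Alon et al. (2021).

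Our proofs borrow two further ideas. One is the relation between uniform convexity, martingales and regret (Pisier, 1975; Srebro et al., 2011). The other is the use of backward-induction potentials (Rakhlin et al., 2012), which we read as prices, as in the correspondence between learning and prediction markets (Chen and Vaughan, 2010).

Two additional steps are needed here. An accurate mechanism may have exponentially varying stakes, so its generator need not be a good regularizer. Conversely, a good regularizer may have very large slopes, so it need not give an accurate scoring rule.

## 3 The Price of Performativity

### 3.1 The Scored Forecasting Problem

Let $Y$ be a set of $n$ outcomes. Write $\mathcal P$ for the distributions on $Y$ and $\mathcal P^\circ$ for those with full support. Write $\mathbf e_y$ for a point mass and $\mathbf u$ for the uniform distribution. For $s\in\mathbb R^Y$ put $\operatorname{osc}(s)=\max s-\min s$. With $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, we have

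$$|\langle s,p-q\rangle|\le\operatorname{osc}(s)\,\mathrm{TV}(p,q).\tag{1}$$

**Definition 1 (Tests and Environments).** A *test family* is a nonempty compact set $\mathcal H\subseteq[0,1]^Y$. It defines the seminorm $\|w\|=\max_{h\in\mathcal H}|\langle h,w\rangle|$ on zero-sum vectors. An *environment* is a map $f:\mathcal P\to\mathcal P$ from published forecasts to outcome distributions. It is *$L$-sensitive* if

$$\mathrm{TV}(f(p),f(p'))\le L\|p-p'\|\qquad\text{for all }p,p'.$$

Throughout, $0<L\le1$. By (1), $\|p-q\|\le\mathrm{TV}(p,q)\le1$. If $\mathcal H$ consists of the indicators of all events, then $\|p-q\|=\mathrm{TV}(p,q)$.

**Definition 2 (Mechanism).** A *mechanism* $\mathcal M$ is a set of messages. Each message $m$ has a published forecast $a_m\in\mathcal P$ and a payoff vector $s_m\in[-\infty,\infty)^Y$. We require the convex function

$$G(q)=\sup_m\langle s_m,q\rangle$$

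to be finite on $\mathcal P^\circ$. In environment $f$, message $m$ earns $V_f(m)=\langle s_m,f(a_m)\rangle$, with $0\cdot(-\infty)=0$.

A *proper scoring rule* is a mechanism whose messages are the forecasts $p\in\mathcal P$, published unchanged, and whose payoff vectors $S_p$ satisfy

$$D(q,p):=\langle S_q,q\rangle-\langle S_p,q\rangle\ge0.$$

It is *strictly proper* if equality holds only at $p=q$.

**Definition 3 (Minimax Error).** The *error* of $m$ in $f$ is $\|f(a_m)-a_m\|$. A sequence $(m_k)$ is *maximizing* if $V_f(m_k)\to\sup V_f$. Define

$$\operatorname{err}(\mathcal M,L)=\sup_f\ \sup_{(m_k)}\ \limsup_k\|f(a_{m_k})-a_{m_k}\|,\qquad\varepsilon^*(L)=\inf_{\mathcal M}\operatorname{err}(\mathcal M,L).$$

The suprema range over $L$-sensitive environments and their maximizing sequences. Using sequences avoids assuming that an optimal message exists.

### 3.2 Online Complexity and the Model Assumption

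**Definition 4 (Sequential Rademacher Complexity).** Let $\sigma_1,\sigma_2,\dots$ be independent fair signs. A *strategy* chooses $h_t\in\mathcal H$ as a function of $\sigma_1,\dots,\sigma_{t-1}$. Put

$$\mathfrak R_T=\sup_{\text{strategies}}\mathbb E\max_{y\in Y}\sum_{t=1}^T\sigma_th_t(y),\qquad T_L=\min\{T:\mathfrak R_T\ge1/L\}.$$

**Lemma 5 (Growth).** *The sequence $\mathfrak R_T$ is nondecreasing and $\mathfrak R_T\le T/2$. For every integer $k\ge1$, $\mathfrak R_{kT}\ge\sqrt{k/2}\,\mathfrak R_T$.*

The standard proof is in Appendix A.

Two outcomes permit arbitrarily small error, so a general lower bound must exclude effectively one-dimensional problems. For a zero-sum vector $v$, let $\|w\|_v=\inf_{\lambda\in\mathbb R}\|w-\lambda v\|$.

**Assumption 6 (Three Non-Collinear Outcomes).** There are outcomes $y_1,y_2,y_3$ and $\omega\in(0,1]$ such that, for every zero-sum $v$,

$$\max_{i=1,2}\|\mathbf e_{y_i}-\mathbf e_{y_3}\|_v\ge\omega.$$

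Any family of events that separates three outcomes pairwise satisfies this with $\omega=1/2$, as shown in Corollary 15. The assumption gives $\mathfrak R_1>0$, so $T_L$ is finite by Lemma 5.

### 3.3 The Performative Perturbation Lemma

Part (i) below is a derivative-free form of the known slope-to-curvature bound. Part (ii) is the converse. It constructs an environment that acts as a gate on the published forecast.

**Lemma 7 (Performative Perturbation Lemma).**

(i) **Curvature limits the error.** *Let $S$ be a proper rule with finite scores, let $f$ be $L$-sensitive, and put $q=f(p)$. Then*

$$V_f(q)-V_f(p)=D(q,p)+\langle S_q,f(q)-f(p)\rangle\ge D(q,p)-L\operatorname{osc}(S_q)\|q-p\|.\tag{2}$$

(ii) **Accuracy forces curvature.** *Let $\mathcal M$ be any mechanism with $\operatorname{err}(\mathcal M,L)<\varepsilon$, and let $x\in\mathcal P^\circ$. There is $s^x\in\mathbb R^Y$ with $\langle s^x,x\rangle=G(x)$ such that, for all $q,q'\in\mathcal P^\circ$,*

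$$\mathrm{TV}(q,q')\le\tfrac L2\bigl(\|q-x\|-2\varepsilon\bigr)_+\quad\Longrightarrow\quad\langle s^x,q\rangle\le G(q').\tag{3}$$

*Moreover, $s^x$ is a limit of payoff vectors of messages whose forecasts lie within $\varepsilon$ of $x$.*

*Proof.* **Part (i).** Expand the definitions and apply (1).

**Part (ii).** Take a maximizing sequence $(m_k)$ for the constant environment $f\equiv x$. After dropping initial terms, $\|a_{m_k}-x\|\le\varepsilon$ and $\langle s_{m_k},x\rangle\ge G(x)-1$. These payoff vectors are finite because $x$ has full support.

They are also bounded. To see this, apply $\langle s_{m_k},\cdot\rangle\le G$ at the points $x\pm\theta(\mathbf e_y-x)$, for a fixed small $\theta>0$. Pass to a convergent subsequence and call its limit $s^x$. Then $\langle s^x,x\rangle=G(x)$ and $\langle s^x,\cdot\rangle\le G$ on $\mathcal P^\circ$. This proves (3) when $q=q'$.

Now suppose that the hypothesis of (3) holds with $\delta=\mathrm{TV}(q,q')>0$. Fix $k$ and define

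$$f(a)=q+\min\Bigl\{1,\frac{L\|a-a_{m_k}\|}{\delta}\Bigr\}(q'-q).$$

This environment is $L$-sensitive, and $V_f(m_k)=\langle s_{m_k},q\rangle$.

Let $m$ be any message with error at most $\varepsilon$ in $f$. Then $\|a_m-q\|\le\varepsilon+\delta$, so

$$\|a_m-a_{m_k}\|\ge\|q-x\|-2\varepsilon-\delta\ge2\delta/L-\delta\ge\delta/L.$$

Hence $f(a_m)=q'$ and $V_f(m)\le G(q')$. A maximizing sequence for $f$ eventually consists of such messages. Therefore $\langle s_{m_k},q\rangle\le\sup V_f\le G(q')$. Let $k\to\infty$. ∎

The values of $G$ may vary too violently to be useful directly. We therefore work with the height of one of its level sets, which is always bounded.

**Lemma 8 (Level Sets Bend).** *Let $\operatorname{err}(\mathcal M,L)<\varepsilon$ and $\mu\in\mathcal P^\circ$. At least one of the following holds.*

(a) *$\|\mathbf e_y-\mu\|\le5\varepsilon$ for every outcome $y$.*

(b) *There are a zero-sum vector $v$ and a function $\phi:\mathcal P^\circ\to(0,\frac45]$ with $\phi(\mu)=\frac25$ such that*

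$$\phi(z+w)+\phi(z-w)\le2\phi(z)-\tfrac L{10}\bigl(\|w\|_v-10\varepsilon\bigr)_+\tag{4}$$

*whenever $\phi(z)<\frac45$ and $z\pm w\in\mathcal P^\circ$.*

*Proof.* For $0\le r\le\frac25$, let $\Gamma(r)=\max_yG(\mu+r(\mathbf e_y-\mu))$. This function is convex, and Jensen's inequality gives $\Gamma(r)\ge\Gamma(0)=G(\mu)$. Put $c=\Gamma(\frac25)$.

**Flat case: $c=G(\mu)$.** Let $q_y=\mu+\frac25(\mathbf e_y-\mu)$. Then $\langle s^\mu,q_y\rangle\le G(q_y)\le G(\mu)$. The $\mu$-average of the left side is $G(\mu)$, so equality holds for every $y$.

The messages defining $s^\mu$ thus form a maximizing sequence for $f\equiv q_y$ as well. Their forecasts eventually lie within $\varepsilon$ of both $\mu$ and $q_y$. Hence $\|q_y-\mu\|\le2\varepsilon$, which is (a).

**The height function when $c>G(\mu)$.** Convexity gives $\Gamma(\frac15)<c$. Choose $y^*$ attaining $\Gamma(\frac25)$, and put

$$v=\mathbf e_{y^*}-\mu,\qquad X(z,t)=\tfrac45\mu+\tfrac15z+tv.$$

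For $z\in\mathcal P^\circ$ and $0\le t\le\frac45$, the point $X(z,t)$ lies in $\mathcal P^\circ$, where $G$ is continuous. Also $G(X(z,0))\le\Gamma(\frac15)<c$ by convexity. We may therefore define

$$\phi(z)=\max\{t\in[0,\tfrac45]:G(X(z,t))\le c\}>0.$$

The function $t\mapsto G(X(z,t))$ is convex and starts below $c$. Thus, for $t\in[0,\frac45]$,

$$G(X(z,t))\ge c\quad\Longrightarrow\quad\phi(z)\le t.\tag{5}$$

Since $G(X(\mu,\frac25))=c$, we obtain $\phi(\mu)=\frac25$.

**The tangent plane.** Suppose $\phi(z)<\frac45$. Put $x=X(z,\phi(z))$ and $s=s^x$. Then $\langle s,x\rangle=G(x)=c$ and $\langle s,X(z,0)\rangle<c$, so $\langle s,v\rangle>0$. The numbers

$$t_\pm=\phi(z)\mp\frac{\langle s,w\rangle}{5\langle s,v\rangle}$$

solve $\langle s,X(z\pm w,t_\pm)\rangle=c$. Because $\langle s,\cdot\rangle\le G$ on $\mathcal P^\circ$, we have $0<\phi(z\pm w)\le t_\pm$.

**The drop below the tangent plane.** Replacing $w$ by $-w$ if necessary, assume $t_+\le\phi(z)$. Then $q=X(z+w,t_+)$ lies in $\mathcal P^\circ$, and $\|q-x\|\ge\|w\|_v/5$. Put

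$$\delta=\tfrac L{10}(\|w\|_v-10\varepsilon)_+,\qquad t'=\max\{0,t_+-\delta\},\qquad q'=X(z+w,t').$$

Since $\mathrm{TV}(q,q')\le\delta$, (3) gives $G(q')\ge\langle s,q\rangle=c$. This rules out $t'=0$, so (5) gives $\phi(z+w)\le t_+-\delta$. Add $\phi(z-w)\le t_-$ and use $t_++t_-=2\phi(z)$ to obtain (4). ∎

### 3.4 The Impossibility Theorems

We apply (4) first along a line and then along a martingale.

**Theorem 9 (Three Outcomes Force Linear Error).** *Under Assumption 6, every mechanism satisfies $\operatorname{err}(\mathcal M,L)\ge\omega^2L/5200$.*

*Proof.* Let $\varepsilon>\operatorname{err}(\mathcal M,L)$. Apply Lemma 8 at a point $\mu\in\mathcal P^\circ$ that gives each of $y_1,y_2,y_3$ mass above $1/4$. In case (a), $\omega\le10\varepsilon$, which suffices.

In case (b), choose $E=\mathbf e_{y_i}-\mathbf e_{y_3}$ with $\|E\|_v\ge\omega$. For an integer $k\ge1$, put $\phi_j=\phi(\mu+jE/(4k))$ for $|j|\le k$. Inequality (4) at $\mu$ gives $\phi_j+\phi_{-j}\le\frac45$. Positivity then gives $\phi_j<\frac45$ for every $j$. Hence (4) applies along the whole line:

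$$2\phi_j-\phi_{j+1}-\phi_{j-1}\ge L\Bigl(\frac{\omega}{40k}-\varepsilon\Bigr),\qquad|j|<k.$$

Multiply by $k-|j|$ and sum. The weights add to $k^2$, and the left side becomes $2\phi_0-\phi_k-\phi_{-k}\le\frac45$. Therefore

$$\varepsilon\ge\frac{\omega}{40k}-\frac4{5Lk^2}.$$

Taking $k=\lceil64/(L\omega)\rceil\le65/(L\omega)$ yields $\varepsilon\ge\omega/(80k)\ge\omega^2L/5200$. ∎

**Theorem 10 (Accuracy Implies Online Learnability).** *For any test family, if some mechanism has $\operatorname{err}(\mathcal M,L)<\varepsilon$, then for every $T$,*

$$\mathfrak R_T\le40\varepsilon T+32/L+\sqrt T.\tag{6}$$

*Proof.* Consider martingales $Z_t=Z_{t-1}+\sigma_tw_t$ in $\mathcal P^\circ$, where $Z_0$ is deterministic and $w_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. Let $\Lambda\le T$ be the supremum of their expected lengths $\mathbb E\sum_{t\le T}\|w_t\|$.

**Step 1: $\mathfrak R_T\le\Lambda$.** Given a strategy, let $\hat y$ maximize $\sum_t\sigma_th_t(y)$. For $0<\theta<1$, put

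$$Z_t=(1-\theta)\,\mathbb E[\mathbf e_{\hat y}\mid\sigma_1,\dots,\sigma_t]+\theta\mathbf u.$$

This martingale has the required form, and

$$(1-\theta)\,\mathbb E\max_y\sum_t\sigma_th_t(y)=\mathbb E\Bigl\langle\sum_t\sigma_th_t,Z_T\Bigr\rangle=\sum_t\mathbb E\langle h_t,w_t\rangle\le\Lambda.$$

Let $\theta\to0$ and take the supremum over strategies.

**Step 2: movement across $v$.** Take any martingale of the stated form and apply Lemma 8 at $\mu=Z_0$. In case (a), every point of $\mathcal P$ is within $5\varepsilon$ of $\mu$. Then $\|w_t\|\le5\varepsilon$, and the expected length is at most $5\varepsilon T$.

In case (b), let $\rho$ be the first time at which $\phi(Z_t)=\frac45$, or $T$ if there is none. Summing (4) up to $\rho$ gives

$$\mathbb E\,\phi(Z_\rho)+\frac L{20}\,\mathbb E\sum_{t\le\rho}\bigl(\|w_t\|_v-10\varepsilon\bigr)_+\le\frac25.$$

Both terms are nonnegative, so

$$\Pr(\rho<T)\le\tfrac12,\qquad\mathbb E\sum_{t\le\rho}\|w_t\|_v\le10\varepsilon T+8/L.$$

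**Step 3: movement along $v$.** Choose $g\in\mathcal H$ with $|\langle g,v\rangle|=\|v\|$. For every $\lambda$,

$$\|w\|\le\|w-\lambda v\|+|\langle g,\lambda v\rangle|\le2\|w-\lambda v\|+|\langle g,w\rangle|.$$

Thus $\|w\|\le2\|w\|_v+|\langle g,w\rangle|$. The scalar martingale $\langle g,Z_t\rangle$ stays in $[0,1]$, so $\sum_t\mathbb E\langle g,w_t\rangle^2\le\frac14$. By Cauchy–Schwarz, $\mathbb E\sum_t|\langle g,w_t\rangle|\le\sqrt T/2$.

**Step 4: movement after $\rho$.** Condition on the history up to $\rho$. The rest of the martingale, padded with zero steps, has expected length at most $\Lambda$. It is empty unless $\rho<T$. In both cases (a) and (b), therefore,

$$\mathbb E\sum_{t\le T}\|w_t\|\le20\varepsilon T+16/L+\sqrt T/2+\Lambda/2.$$

Take the supremum over martingales and rearrange. ∎

**Remark 11 (Ties).** Lemma 7(ii) needs only one accurate maximizing sequence per environment. Unfavorable tie-breaking enters only in the flat case of Lemma 8, which cannot occur when $G$ is strictly convex. For strictly proper rules, both theorems therefore hold even if the forecaster breaks ties in favor of accuracy.

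**Remark 12 (Real-valued outcomes).** Published forecasts enter these proofs only through their distances and the triangle inequality. The proofs thus apply on an infinite outcome space, using environments supported on a finite subset, provided $G$ is finite on finitely supported distributions.

Take threshold tests on $[0,1]$, which define the Kolmogorov distance. Binary search on $2^T$ points gives $\mathfrak R_T=T/2$. Letting $T\to\infty$ in (6) shows that every mechanism has error at least $1/80$, however small $L>0$ is.

### 3.5 A Strictly Proper Rule Is Optimal

By (2), we need a rule with large divergence and small oscillation. We build it from a menu of bets on tests. A bet is dropped from the menu once its oscillation becomes too large.

**Theorem 13 (Online Learnability Implies Accuracy).** *If $0<\mathfrak R_T<1/(8L)$, then some strictly proper rule $S$ has $\operatorname{err}(S,L)\le8\mathfrak R_T/T$.*

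*Proof.* Put $B=4\mathfrak R_T$ and $\gamma=2\mathfrak R_T/T$.

**Prices.** A *position* is a pair $(W,j)$, where $0\le j\le T$ and $W$ is a sum of $j$ signed tests. It is *live* if $j<T$ and $\operatorname{osc}(W)<B$. Define, backward in $j$,

$$U(W,j)=\begin{cases}\displaystyle\sup_{h\in\mathcal H}\frac{U(W+h,j+1)+U(W-h,j+1)}2-\gamma&\text{if }(W,j)\text{ is live},\\[2mm]\max W&\text{otherwise}.\end{cases}$$

Let $W_t=\sum_{i\le t}\sigma_ih_i$, and let $\rho$ be the first time at which $(W_t,t)$ is not live. Backward induction identifies $U(0,0)$ with the supremum of $\mathbb E[\max W_\rho-\gamma\rho]$ over strategies.

Both $\max W_t$ and $\operatorname{osc}(W_t)$ are submartingales. Optional stopping and the symmetry of the signs give

$$\mathbb E\max W_\rho\le\mathfrak R_T,\qquad\mathbb E\operatorname{osc}(W_\rho)\le2\mathfrak R_T.$$

By Markov's inequality, $\Pr(\rho<T)\le\frac12$. Hence $\mathbb E\rho\ge T/2$ and $U(0,0)\le0$.

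**The menu.** Let $\mathcal S$ be the closure of the set of vectors $W-U(W,j)\mathbf 1$ over live positions. These vectors have oscillation at most $B$. Since $\max W-\gamma T\le U(W,j)\le\max W+T$, the set $\mathcal S$ is compact.

Put $G(q)=\max_{s\in\mathcal S}\langle s,q\rangle$, and choose a maximizer $S_q$ for each $q$. This defines a proper rule.

For every position, live or not,

$$G(q)\ge\langle W,q\rangle-U(W,j).\tag{7}$$

For live positions this follows from the definition of $G$. For the others the right side is at most $0$, while $G(q)\ge-U(0,0)\ge0$.

**The divergence.** Let $s$ be the vector of a live position $(W,j)$, and let $h\in\mathcal H$. Apply (7) to $(W+h,j+1)$ at $q$ and to $(W-h,j+1)$ at $p$. Adding the two inequalities and using the recursion gives

$$G(q)+G(p)\ge\langle s,q\rangle+\langle s,p\rangle+\langle h,q-p\rangle-2\gamma.$$

The same holds with $p$ and $q$ exchanged, and it extends by continuity to every $s\in\mathcal S$. Taking $s=S_p$ and maximizing over $h$ yields

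$$D(q,p)\ge\|q-p\|-2\gamma.\tag{8}$$

**The error.** Since $LB<\frac12$, we can add a small positive multiple of the Brier score $2p(y)-\|p\|_2^2$ while keeping $L\operatorname{osc}(S_q)\le\frac12$. The rule becomes strictly proper, and (8) is preserved. By (2),

$$\sup V_f-V_f(p)\ge\tfrac12\|f(p)-p\|-2\gamma.$$

Along a maximizing sequence the left side tends to zero. The limiting error is therefore at most $4\gamma$. ∎

**Theorem 14 (The Price of Performativity).** *Under Assumption 6, for every $L\in(0,1]$,*

$$\frac{\omega^2}{4\cdot10^5}\cdot\frac1{LT_L}\ \le\ \varepsilon^*(L)\ \le\ \frac{256}{LT_L}.$$

*A strictly proper scoring rule achieves the upper bound.*

*Proof.* **Upper bound.** Let $T=\lfloor(T_L-1)/128\rfloor$. If $T=0$, the claimed bound exceeds $1$ and any strictly proper rule will do. Otherwise Lemma 5 gives $8\mathfrak R_T\le\mathfrak R_{128T}<1/L$. Theorem 13 then gives error at most $1/(LT)$, and $T_L\le128(T+1)\le256T$.

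**Lower bound.** Let $\varepsilon>\varepsilon^*(L)$. Theorem 9 gives $L\le5200\varepsilon/\omega^2$. Substituting this and $\sqrt T\le LT/4+1/L$ into (6) gives

$$\mathfrak R_T\le1340\,\varepsilon T/\omega^2+33/L.$$

At $T=8712\,T_L$, Lemma 5 gives $\mathfrak R_T\ge66/L$. Hence $\varepsilon\ge\omega^2/(353760\,LT_L)$. ∎

Now let $\mathcal H$ consist of indicators of events. Consider complete binary trees whose internal nodes are labeled by these events. Such a tree is *shattered* if, for every root-to-leaf path, some outcome belongs to exactly those events on the path at which the path turns right.

The *dual Littlestone dimension* $d$ is the largest depth of a shattered tree. It is the ordinary Littlestone dimension of $Y$, viewed as a hypothesis class on the domain $\mathcal H$. We use the following result of Alon et al. (2021): there is a universal constant $C$ such that $\mathfrak R_T\le C\sqrt{dT}$ for every such class and every $T$.

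**Corollary 15 (Families of Events).** *Suppose $\mathcal H$ is a family of events that separates some three outcomes pairwise. Then, with universal constants,*

$$\varepsilon^*(L)=\Theta(\min\{1,Ld\}).$$

*In particular, the minimax total variation error on $n\ge3$ outcomes is $\Theta(\min\{1,L\log n\})$.*

*Proof.* An event that is nonconstant on the three outcomes singles out one of them. Pairwise separation requires two different outcomes to be singled out, say $y_1$ by $h_1$ and $y_2$ by $h_2$. Then $|\langle h_i,\mathbf e_{y_j}-\mathbf e_{y_3}\rangle|=\mathbf 1\{i=j\}$ for $i,j\in\{1,2\}$.

Given $v$, choose $\beta_1,\beta_2$ with $|\beta_1|+|\beta_2|=1$ and $\langle\beta_1h_1+\beta_2h_2,v\rangle=0$. Pairing with this combination gives $\|\mathbf e_{y_j}-\mathbf e_{y_3}\|_v\ge|\beta_j|$. So Assumption 6 holds with $\omega=1/2$.

Following a shattered tree gives $\mathfrak R_T=T/2$ for $T\le d$. For $T\ge d$, Lemma 5 with $k=\lfloor T/d\rfloor$ gives $\mathfrak R_T\ge\sqrt{dT}/4$. Together with the upper bounds, $\mathfrak R_T=\Theta(\min\{T,\sqrt{dT}\})$. Thus

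$$T_L=\Theta\bigl(\max\{1/L,\ 1/(L^2d)\}\bigr),$$

and Theorem 14 applies. For the family of all events, $d=\lfloor\log_2n\rfloor$. ∎

Thresholds on $n$ ordered outcomes also have $d=\lfloor\log_2n\rfloor$. Singletons have $d=1$, and the coordinate events of $\{0,1\}^k$ have $d=k$. Real-valued tests can produce rates that are not linear in $L$.

**Corollary 16 (Mean Forecasts).** *Let $2\le r<\infty$, $r'=r/(r-1)$ and $N\ge17/L^2$. Let $Y$ be a finite $\frac12$-net of the unit ball of $\ell_r^N$ that contains $0$ and the first two basis vectors. Use the tests $y\mapsto(1+\langle b,y\rangle)/2$ with $\|b\|_{r'}\le1$, so that the error is half the $\ell_r$ distance between means. Then $\varepsilon^*(L)=\Theta(L^{1/(r-1)})$.*

The calculation is in Appendix A.

## 4 Resolution Pathways

The lower bound depends on paying one forecaster from one outcome. Known constructions evade it when either restriction is lifted. Both use the fact that an $L$-sensitive environment is continuous and so has a fixed point.

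### 4.1 A Second Outcome

Suppose two independent outcomes $y,y'\sim f(p)$ are available. As in multi-observation elicitation (Casalaina-Martin et al., 2017), pay $-\langle\mathbf e_y-p,\mathbf e_{y'}-p\rangle$. The expected payoff is $-\|f(p)-p\|_2^2$, so the optimal reports are exactly the fixed points.

### 4.2 A Second Forecaster

Suppose an informed critic sees $p$ and makes an unpublished, Brier-scored forecast. Its best report is $f(p)$. Pay the first forecaster its own Brier score minus the critic's. Its expected payoff is again $-\|f(p)-p\|_2^2$. This is a form of the role separation of Lovén et al. (2026) and of the zero-sum scoring studied by Hudson (2025).

## 5 Where Do Standard Scoring Rules Sit?

**Proposition 17 (Three Rules in Total Variation).** *Let $\mathcal H$ consist of all events on $n\ge3$ outcomes.*

(i) *With $\alpha=1+1/\ln n$, the power score $S_p(y)=\alpha p(y)^{\alpha-1}-(\alpha-1)\sum_{y'}p(y')^\alpha$ has error at most $(e/2)L\ln n$.*

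(ii) *The logarithmic score has error at most $L\ln(4n/L^2)$.*

(iii) *The Brier score has error at least $\frac14-\frac1{Lk}$, where $k=\lfloor(n-1)/2\rfloor$.*

*Proof.* In (i) and (ii), write $q=f(p)$ and $\Delta=\mathrm{TV}(p,q)$.

**Part (i).** Here $1<\alpha<2$, and the generator is $\sum_yx(y)^\alpha$. By Cauchy–Schwarz and concavity,

$$\sum_yx(y)^{\alpha-2}w(y)^2\ge\frac{\|w\|_1^2}{\sum_yx(y)^{2-\alpha}}\ge\frac{\|w\|_1^2}{n^{\alpha-1}}=\frac{\|w\|_1^2}e.$$

Integrating this Hessian bound gives $D(q,p)\ge2\alpha\Delta^2/(e\ln n)$, which extends to the boundary by continuity. Since $\operatorname{osc}(S_q)\le\alpha$, the claim follows from (2).

**Part (ii).** Suppose $\Delta\ge L$. Pinsker's inequality gives $V_f(p)\le G(q)-2\Delta^2$. Consider the report $x=(1-\theta)q+\theta\mathbf u$ with $\theta=L\Delta/2$. It satisfies

$$\langle\ln x,q\rangle\ge G(q)-2\theta,\qquad\operatorname{osc}(\ln x)\le\ln(2n/L^2),\qquad\mathrm{TV}(x,p)\le2\Delta.$$

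By (1),

$$V_f(x)-V_f(p)\ge2\Delta^2-L\Delta-2L\Delta\ln(2n/L^2)\ge2\Delta\bigl(\Delta-L\ln(4n/L^2)\bigr).$$

The bound follows along any maximizing sequence.

**Part (iii).** Suppose $\operatorname{err}(S,L)<\varepsilon<\frac14$, and put $\delta=L(\frac14-\varepsilon)$. The generator $\|q\|_2^2$ is differentiable, so $s^x=S_x$. The conclusion of (3) therefore reads $\|q\|_2^2-\|q'\|_2^2\le\|q-x\|_2^2$, and it extends to boundary points by continuity.

Fix an outcome $y$. Let $\mathbf u_A,\mathbf u_B$ be uniform on disjoint sets of $k$ other outcomes. Take

$$x=\tfrac12(\mathbf e_y+\mathbf u_A),\qquad q=\tfrac12(\mathbf e_y+\mathbf u_B),\qquad q'=q+\delta(\mathbf u_A-\mathbf e_y).$$

These points satisfy the hypothesis of (3). Thus $\delta/2\le\delta-\delta^2-\delta^2/k\le1/(2k)$, which gives $\varepsilon\ge\frac14-\frac1{Lk}$. ∎

By Corollary 15, the power score is always optimal up to constants, and so is the logarithmic score when $n\ge1/L$. At $L=n^{-1/2}$, the errors of both tend to zero as $n$ grows. The Brier error is then at least $\frac14-o(1)$.

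## 6 Sensitivity in the Forecast's Own Metric

Definition 1 measures the response of the world in total variation. One may instead require only $\|f(p)-f(p')\|\le L\|p-p'\|$. Let $\bar\varepsilon(L)$ be the minimax error over this larger class of environments. Then $\bar\varepsilon(L)\ge\varepsilon^*(L)$, with equality for total variation.

**Proposition 18 (A Single Metric).**

(i) *For a family of events as in Corollary 15, there are universal constants $c,C>0$ with*

$$c\min\{1,Ld\}\le\bar\varepsilon(L)\le C\sqrt{Ld}.$$

*Hence $\bar\varepsilon(L)\to0$ along a sequence of problems if and only if $Ld\to0$.*

(ii) *If sensitivity and error are both Euclidean and $n\ge3$, the minimax error lies between $L/15000$ and $2L$.*

*Proof.* **Part (i).** The lower bound follows from Corollary 15. The upper bound is trivial for $L>\frac12$. Otherwise, use the menu from the proof of Theorem 13 with $T=\lfloor1/(2L)\rfloor$, without the Brier term. The derivation of (8) did not involve $L$.

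Each menu vector is a limit of sums of at most $T$ signed tests plus a constant. So the stake term in (2) has absolute value at most $TL\|q-p\|\le\frac12\|q-p\|$. The error is again at most $8\mathfrak R_T/T=O(\sqrt{Ld})$.

**Part (ii).** Take all tests within Euclidean distance $1/\sqrt2$ of a constant vector. Any vector with this property has oscillation at most $1$ and can be shifted into $[0,1]^Y$. Hence $\|w\|=\|w\|_2/\sqrt2$.

The two vectors in Assumption 6 have unit length in this norm and meet at $60^\circ$. Every line makes an angle of at least $30^\circ$ with one of them, so $\omega=\frac12$. Theorem 9 gives Euclidean error at least $\sqrt2L/20800\ge L/15000$.

For the Brier score, the identity in (2) gives $V_f(q)-V_f(p)\ge\|q-p\|_2^2-2L\|q-p\|_2$. This proves the upper bound. ∎

The $O(L)$ Brier bound of Oesterheld et al. (2023) is therefore optimal up to a universal constant in their setting, among all mechanisms of Definition 2.

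## 7 Discussion

### 7.1 Implications for Predictive Systems

Weak influence alone does not make a score-maximizing predictor reliable. The relevant quantity is the product $Ld$. Strings of length $\ell$ over an alphabet of size $A$ have $\log n=\ell\log A$. A small worst-case total variation error therefore requires $L$ to be small compared with $1/(\ell\log A)$.

The same rates describe the distance from a self-consistent forecast. If $f(p^*)=p^*$, then

$$(1-L)\|p-p^*\|\le\|f(p)-p\|\le(1+L)\|p-p^*\|.$$

For $L\le\frac12$, the two notions of error agree within a factor of two.

### 7.2 Limitations

**Worst-case environments.** The lower bound chooses the environment after the mechanism. Structural knowledge of $f$ may permit better accuracy.

**Deterministic publication.** Random payments are covered by taking expectations. Randomizing the published forecast, in the manner of Chen et al. (2014), lies outside the model.

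**Constants and computation.** The constants are far from sharp, and for real-valued tests the lower bound carries the factor $\omega^2$. We do not give an efficient implementation of the general rule in Theorem 13, although the optimal rule for total variation is explicit.

## 8 Conclusion

A performative forecaster holds a stake that its own score pays. Reading the perturbation lemma in reverse turns any accuracy guarantee into a bound on online regret, and a priced menu of bets turns a regret bound back into an accurate strictly proper rule. For non-degenerate problems, the minimax error is of order $1/(LT_L)$. For families of events it is of order $\min\{1,Ld\}$.

## Appendix A. Complexity Calculations

**Proof of Lemma 5.** The maximum coordinate of a martingale is a submartingale, which gives monotonicity. The bound $\sigma_th_t(y)\le\mathbf 1\{\sigma_t=1\}$ gives $\mathfrak R_T\le T/2$.

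For the last claim we use the blocking argument of Ben-David et al. (2009). Split $kT$ signs into $T$ blocks of length $k$. Let $\xi_t$ be the sum of block $t$ and $\tau_t$ its sign, using the block's first sign if $\xi_t=0$. Flipping a whole block flips $\tau_t$ and preserves $|\xi_t|$. Thus the $\tau_t$ are independent fair signs, independent of the magnitudes.

Given a $T$-round strategy, play $h_t(\tau_1,\dots,\tau_{t-1})$ throughout block $t$. Jensen's inequality over the magnitudes gives

$$\mathbb E\max_y\sum_t|\xi_t|\tau_th_t(y)\ge\mathbb E|\xi_1|\cdot\mathbb E\max_y\sum_t\tau_th_t(y).$$

Finally, $\mathbb E|\xi_1|\ge\sqrt{k/2}$ by the sharp Khintchine inequality (Szarek, 1976). ∎

**Proof of Corollary 16.** The constant part of each test contributes zero in expectation. For any vector $b$, the net property gives $\frac12\|b\|_{r'}\le\max_{y\in Y}\langle b,y\rangle\le\|b\|_{r'}$.

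Since $1<r'\le2$, real numbers $s,t$ satisfy

$$\tfrac12\bigl(|s+t|^{r'}+|s-t|^{r'}\bigr)\le(s^2+t^2)^{r'/2}\le|s|^{r'}+|t|^{r'}.$$

Applying this coordinatewise in each round gives $\mathbb E\|\sum_t\sigma_tb_t\|_{r'}^{r'}\le T$. Hence $\mathfrak R_T\le T^{1/r'}/2$. Distinct basis vectors give $\mathfrak R_T\ge T^{1/r'}/4$ for $T\le N$. Because $\lceil(4/L)^{r'}\rceil\le N$, it follows that $T_L=\Theta(L^{-r'})$.

The argument of Corollary 15, applied to the first two coordinate tests, verifies Assumption 6 with $\omega=1/4$. Theorem 14 gives $\varepsilon^*(L)=\Theta(L^{r'-1})=\Theta(L^{1/(r-1)})$. ∎
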